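# Exponentially accurate confidence intervals after the LASSO under heteroscedasticity, and a sharp leverage threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Chatterjee and Lahiri (*Bernoulli* **32** (2026) 2865–2893) obtained coverage error $O(n^{-2})$ for symmetric Bootstrap confidence intervals based on a variable selection consistent LASSO. They assumed Cramér's condition and $p_0=o(n^{1/2})$ active covariates. For independent, non-identically distributed sub-Weibull errors, we construct a perturbation method whose one-sided and two-sided intervals have coverage error at most $\exp(-n^c)$ plus the probability of selecting a wrong model. The intervals agree to first order with the oracle intervals. Under a growth bound on the regression function, $p_0$ may be proportional to $n$: all designs with leverages bounded away from $1/2$ from below are allowed, as are Gaussian designs with $p_0/n$ bounded away from one. The constant $1/2$ is sharp. In a design with all leverages equal to $1/2$, no oracle equivalent method has coverage error of smaller order than $n^{-1/2}$ (one-sided) or $n^{-1}$ (two-sided). Our intervals use one auxiliary uniform variable and need no Cramér condition. In the sub-Weibull setting of Das, Chatterjee and Lahiri, both the randomization and the growth bound can be removed.

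*Keywords:* Confidence interval; coverage error; heteroscedasticity; LASSO; many covariates; Perturbation Bootstrap; variable selection consistency

## 1. Introduction

We work with the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
in which the vectors $x_i\in\mathbb R^p$ are non-random and the errors are independent with mean zero. The errors need not be identically distributed, symmetric or continuous, and $p$ may be far larger than $n$. Write $\mathcal A_n=\{j:\beta_j\ne0\}$ and $p_0=|\mathcal A_n|$. The LASSO (cf. Tibshirani (1996)) minimizes
$$\sum_{i=1}^n(y_i-x_i'b)^2+\lambda_n\sum_{j=1}^p|b_j|.$$
Let $\hat{\mathcal A}_n$ be its support and put $\pi_n=\mathbb P(\hat{\mathcal A}_n\neq\mathcal A_n)$. The LASSO is variable selection consistent (VSC) if $\pi_n\to0$.

Our aim is a confidence interval (CI) for $\theta_n=D_n\beta$, where $D_n$ is a known row vector. Let $\check\theta_n$ be the least squares estimator of $\theta_n$ in the model $\mathcal A_n$, and let $s_n$ be its standard deviation. We call a confidence bound *oracle equivalent* at level $\alpha$ if it equals
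$$\check\theta_n+s_n\{\Phi^{-1}(\alpha)+o_p(1)\}.$$
A CI of level $1-\alpha$ is oracle equivalent if its endpoints are so at levels $\alpha/2$ and $1-\alpha/2$. Some such requirement is needed in comparing coverage errors, since a coin toss can produce exact coverage.

Das, Chatterjee and Lahiri (2026), referred to below as DCL, applied the Residual Bootstrap (RB) and the Perturbation Bootstrap (PB) to the bias corrected LASSO under VSC. Their CIs are oracle equivalent. The coverage error is $O(n^{-1})$ in the one-sided case and, by their Theorems 6, 7 and 9, $O(n^{-2})$ in the symmetric case. Theorem 9 allows heteroscedasticity, and part (B) of each theorem allows exponential growth of $p$ under sub-Weibull errors. The proofs use Edgeworth expansions. They require Cramér's condition and $p_0=o(n^{1/2})$.

We improve both the accuracy and the range of $p_0$. Let $h_n$ be the largest leverage of the active design. Our main results are as follows.

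- Suppose that the design stays well conditioned after deleting any two observations, as it does when $h_n$ stays below $1/2$ by a fixed margin. If the regression function is bounded by a small power of $n$, there are oracle equivalent CIs with coverage error at most $\pi_n+\exp(-n^c)$ (Theorem 1). Here $p_0$ can be proportional to $n$.
- If $h_n$ is polynomially small, no restriction on the size of $\beta$ is needed, and under Cramér's condition no randomization is needed (Theorem 2). This replaces $O(n^{-2})$ by $\exp(-n^c)$ in the setting of Theorems 6(B), 7(B) and 9(B) of DCL (Corollary 1).
- In a design with $h_n=1/2$, no oracle equivalent method has a higher order refinement, even if $\mathcal A_n$ is known (Theorem 3).

The method rests on an exact identity in place of an Edgeworth expansion. We perturb each response by a multiple of its leave-one-out residual and weight the perturbed fit by a determinant. Cramer's rule shows that the weighted estimation error has mean exactly zero, whatever the error distributions. A suitable average of these quantities approximates the centered oracle test. Only a first order approximation is needed, because its role is to keep a certain function increasing and between zero and one.

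We now describe related work. Symmetric Bootstrap CIs with error $O(n^{-2})$ go back to Hall (1988). Refinements for penalized regression were obtained by Chatterjee and Lahiri (2013) and Das, Gregory and Lahiri (2019). In smooth models of fixed dimension, iterating the Bootstrap gives any fixed polynomial order (cf. Beran (1987), Hall and Martin (1988)). Das (2026) reaches order $n^{-2}$, up to logarithms, for maxima of self-normalized means. Hall and Jing (1995) study limits on coverage accuracy under moment conditions. The obstruction in our Theorem 3 is caused by the design.

For heteroscedastic regression with $p_0$ proportional to $n$, the results known to us are of first order. See Cattaneo, Jansson and Newey (2018), who use the condition $h_n<1/2$ for consistent variance estimation, Jochmans (2022), and the wild Bootstrap of arXiv:2506.20972. Among finite sample methods, that of Lei and Bickel (2021) is exact but needs exchangeable errors, and that of Derumigny, Girard and Guyonvarch (2025) is conservative. Closest in spirit is the preprint arXiv:2612.40567. It uses leave-one-out bets and a uniform variable to obtain exact and asymptotically shortest CIs for the common mean of independent bounded variables. That problem has no nuisance regression coefficients, which are the main difficulty here.

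Several of our ingredients are borrowed. The variance estimator is that of Kline, Saggio and Sølvsten (2020). Conditions on deleting several observations appear there and in Anatolyev and Sølvsten (2023). Determinant weights for subsample fits were used by Wu (1986), and our determinant is a matrix analogue of the product $\prod_j(1+\iota tY_j)$ of McLeish (1974), where $\iota=\sqrt{-1}$. We use the equation of Stein (1972), solved as in Barbour (1990), and we randomize as in Stevens (1950).

Section 2 describes the method and Section 3 lists the assumptions. Section 4 gives the coverage results and Section 5 the lower bound. All proofs are in Section 6.

## 2. Description of the perturbation method

We describe the method for the model $\mathcal A_n$. In use, $\mathcal A_n$ is replaced by $\hat{\mathcal A}_n$ throughout, and the theorems refer to this feasible version. If some quantity is undefined for the selected model, the confidence bounds are set to zero. A prime denotes the transpose without complex conjugation.

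### 2.1. Leave-one-out quantities

Let $X$ be the $n\times p_0$ matrix of active columns, $D_n^{(1)}$ the corresponding part of $D_n$, and $\mu=\mathbb Ey$. Put
$$\ell=X(X'X)^{-1}D_n^{(1)\prime},\qquad a=\ell/\|\ell\|,\qquad Q=I-X(X'X)^{-1}X'.$$
Then $\check\theta_n=\ell'y$, $\theta_n=\ell'\mu$ and $h_n=\max_i(1-Q_{ii})$. Also $s_n=\|\ell\|\sigma_n$, where $\sigma_n^2=\sum_ia_i^2\mathbb E\epsilon_i^2$. Define three $n\times n$ matrices by
$$M_{ij}=Q_{ij}/Q_{ii},\qquad N_{ij}=M_{ij}M_{ji},\qquad S_{ij}=(a_i^2M_{ij}+a_j^2M_{ji})/2 .$$
The number $(My)_i$ is the $i$th leave-one-out residual. Since $M_{ii}=1$ and $M\mu=0$, the statistic
$$\hat\sigma^2=y'Sy=\sum_ia_i^2y_i(My)_i$$
is unbiased for $\sigma_n^2$.

### 2.2. Determinantal perturbation

For $\omega=(t,u)\in\mathbb R^2$, let $B$ be the complex symmetric matrix with zero diagonal and
$$B_{ij}=\frac{2\iota uS_{ij}-t^2N_{ij}a_ia_j}{1-N_{ij}},\qquad i\ne j. \tag{2.1}$$
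By Takagi's factorization, $B=\Gamma\Gamma'$ for a matrix $\Gamma$ whose singular values are the square roots of those of $B$. Let $g\sim N(0,I_n)$ be independent of the data, and let $\mathbb E_*$ denote expectation over $g$. Set
$$G^*=\iota ta+\Gamma g,\qquad w_i=G_i^*y_i+(\iota u-t^2/2)a_i^2y_i^2,\qquad W=\operatorname{diag}(w_i).$$
The pseudo responses $z$ are defined by $z=y-WMz$. Thus $z=Z^{-1}y$ with $Z=I+WM$. We need the two weighted averages
$$J_0(\omega)=e^{-\iota ta'y}\,\mathbb E_*[\det Z],\qquad J_1(\omega)=e^{-\iota ta'y}\,\mathbb E_*[(\det Z)\,a'(z-y)]. \tag{2.2}$$
Here $(\det Z)z$ is read as $\operatorname{adj}(Z)y$, so $Z$ need not be invertible. Both expectations are polynomials in $(\omega,y)$ and do not depend on the choice of $\Gamma$.

As in the PB, residuals are perturbed by random multipliers. The differences are that the multipliers are complex, the residuals are those of $z$ itself, and each draw carries the weight $\det Z$.

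### 2.3. Confidence intervals

With $\kappa$ as in (B.2) below, put
$$T=n^{\kappa/20},\qquad R=T^{1/20}.$$
Let $\zeta$ be standard normal and let $Y$ be an independent standard Cauchy variable. Let $z_{n,\alpha}$ be the $\alpha$-quantile of $\zeta+Y/R$, and define
$$f_\alpha(x)=\frac12+\frac1\pi\arctan\{R(x+z_{n,\alpha})\},\qquad k_\alpha(x)=\int_0^1\mathbb Ef_\alpha'\big(vx+\sqrt{1-v^2}\,\zeta\big)\,dv .$$
Thus $f_\alpha$ is a smoothed indicator with $\mathbb Ef_\alpha(\zeta)=\alpha$.

Fix a smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $s>0$ put
$$\psi_\alpha(x,s)=\chi\Big(\frac xR\Big)\,\chi\Big(\frac{\log s}{\log\log n}\Big)\,s^{-1/2}k_\alpha(xs^{-1/2}),$$
and put $\psi_\alpha=0$ for $s\le0$. Normalize its Fourier transform by $\psi_\alpha(x,s)=\int\hat\psi_\alpha(\omega)e^{\iota(tx+us)}d\omega$. Define
$$F_\alpha(x)=\alpha+\operatorname{Re}\int_{\|\omega\|\le T}\hat\psi_\alpha(\omega)\,e^{\iota tx}\{xJ_0(\omega)+J_1(\omega)\}\,d\omega . \tag{2.3}$$

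Let $U$ be uniform on $(0,1)$ and independent of the data. Let $q_\alpha$ be the smallest $x\in[-R,R]$ with $F_\alpha(x)\ge U$, and let $q_\alpha=R$ if there is none. The confidence bound and the two-sided CI are
$$\hat\theta_{n,\alpha}=\check\theta_n-\|\ell\|q_\alpha,\qquad I_{n,1-\alpha}=[\hat\theta_{n,\alpha/2},\ \hat\theta_{n,1-\alpha/2}]. \tag{2.4}$$
The same $U$ is used for both endpoints.

## 3. Assumptions

Let $K>1$, $\kappa\in(0,1/2]$ and $\gamma\in(0,2]$ be constants. We assume throughout that $X'X$ is nonsingular and $\ell\neq0$. In (B.5), $X_{(j)}$ is the $j$th column of the full design, $C_{11}=X'X/n$, and $\mathbf s$ is the vector of signs of the nonzero coefficients.

**(B.1)** $Q_{ii}Q_{jj}-Q_{ij}^2\ge1/K$ for all $i\ne j$.

**(B.2)** $\max_i|a_i|\le n^{-\kappa}$.

**(B.3)** $\max_i\mathbb E\exp(|\epsilon_i/K|^\gamma)\le2$ and $\sigma_n^2\ge1/K$.

**(B.4)** $\max_i|x_i'\beta|\le n^{\kappa/20}/2$.

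**(B.5)**

- (i) $\max_{j\notin\mathcal A_n}\|X_{(j)}\|^2\le Kn$ and $\max_j(C_{11}^{-1})_{jj}\le K$.
- (ii) $\max_{j\notin\mathcal A_n}|X_{(j)}'X(X'X)^{-1}\mathbf s|\le1-1/K$.
- (iii) $\min_{j\in\mathcal A_n}|\beta_j|\ge\dfrac{\lambda_n}{2n}\big(\|C_{11}^{-1}\mathbf s\|_\infty+1/K\big)$.

The left side of (B.1) is the factor by which $\det(X'X)$ changes when observations $i$ and $j$ are deleted. It is at least
$$(1-h_n)^2-h_n^2=1-2h_n .$$
So (B.1) holds whenever $h_n\le1/2-1/(2K)$. It also holds in many designs with larger leverages. If the rows of $X$ are iid centered Gaussian vectors, then $Q$ is a uniformly distributed projection and $a$ is uniform on the sphere. In that case (B.1) and (B.2) hold with probability tending to one, for any $\kappa<1/2$, as long as $\limsup p_0/n<1$.

Assumption (B.2) says that no observation dominates the estimator. Since $a$ is a unit vector in the column space of $X$, we always have $|a_i|\le h_n^{1/2}$. Assumption (B.3) is the sub-Weibull condition of DCL, taken uniformly in $i$. A bound such as (B.4) is customary with leave-one-out variance estimators, and Theorem 2 dispenses with it.

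Assumption (B.5) contains the irrepresentable and beta-min conditions. It is used only for the following standard bound (cf. Zhao and Yu (2006)).

**Proposition 1.** *Under (B.3) and (B.5), $\pi_n\le Cp\exp\{-c_1(\lambda_n/\sqrt n)^\gamma\}$, where $C,c_1>0$ depend only on $K$ and $\gamma$.*

The five assumptions are compatible with $p_0\asymp n$ and exponential growth of $p$. For example, take a one-way layout with three observations per cell, scaled so that $C_{11}=I$, and let $\theta_n$ be the average cell mean. Add inactive columns of norm $\sqrt n$ orthogonal to $X$. Take $\lambda_n=n^{1/2+\delta}$ with $0<\delta<1/40$, and $|\beta_j|=\lambda_n/n$ on $\mathcal A_n$. Then $p_0=n/3$ and (B.1)–(B.5) hold with $\kappa=1/2$ for errors as in (B.3). Moreover, $\pi_n$ is exponentially small if $\log p=o(n^{\gamma\delta})$.

## 4. Coverage accuracy of the confidence intervals

### 4.1. $p_0$ may grow proportionally to $n$

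**Theorem 1.** *Suppose that (B.1)–(B.4) hold, and let $\alpha\in(0,1)$. There are $c=c(\kappa,\gamma)>0$ and $n_0=n_0(K,\kappa,\gamma,\alpha)$ such that, for $n\ge n_0$,*
$$\big|\mathbb P(\theta_n\le\hat\theta_{n,\alpha})-\alpha\big|\le\pi_n+e^{-n^c},\qquad \big|\mathbb P(\theta_n\in I_{n,1-\alpha})-(1-\alpha)\big|\le\pi_n+e^{-n^c}.$$
*If $\pi_n\to0$, then also*
$$\hat\theta_{n,\alpha}=\check\theta_n+s_n\{\Phi^{-1}(\alpha)+O_p(n^{-c})\}.$$

The bounds control overcoverage as well as undercoverage, and they hold for each tail separately. The LASSO enters only through $\pi_n$, so the theorem applies to any selection rule. Taking $\pi_n=0$ gives a result for ordinary least squares with many covariates.

### 4.2. Unrestricted coefficients and non-randomized intervals

Suppose now that $h_n\le n^{-\nu}$ for some $\nu>0$. For balanced designs this permits $p_0$ of order $n^{1-\nu}$. Put $\rho=n^{-\nu/2}$, and let $X_I$ denote the rows of $X$ indexed by $I$. By a fixed rule depending only on $X$, choose a set $I_1$ with $|I_1|\le n/2$ and
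$$(\rho/2)\,X'X\preceq X_{I_1}'X_{I_1}\preceq2\rho\,X'X . \tag{4.1}$$
The proof shows that such a set exists for large $n$. Let $I_2$ consist of the first $\lceil1/\rho\rceil$ indices outside $I_1$, and let $I_3$ contain the rest.

Let $\tilde\beta$ be the least squares estimator from $I_1$. Apply Section 2, with $\kappa=\nu/3$, to the design $X_{I_3}$ and the responses $y_{I_3}-X_{I_3}\tilde\beta$. Add $D_n^{(1)}\tilde\beta$ to the resulting bounds. We call these the *centered* bounds.

**Theorem 2.** *Suppose that (B.3) holds and $h_n\le n^{-\nu}$.*

*(A) The conclusions of Theorem 1 hold for the centered bounds, with no restriction on the size of $\beta$.*

*(B) Suppose also that $|\mathbb Ee^{\iota t\epsilon_i}|\le1-1/K$ for all $|t|\ge1$ and $i\ge K$. Then (A) remains true when $U$ is replaced by the fractional part of $\sum_{i\in I_2}y_i$.*

The intervals in (B) are functions of the data alone. This gives a direct comparison with DCL.

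**Corollary 1.** *Assume the conditions of Theorem 6(B), 7(B) or 9(B) of DCL, with the sub-Weibull norms bounded uniformly in $i$. Let the constant $C_1$ in their requirement $\lambda_n\ge C_1n^{1/2+\delta}$ be sufficiently large. Then the non-randomized bounds and CIs of Theorem 2(B) are oracle equivalent, and their coverage errors are $O(\exp(-n^c))$ for some $c>0$.*

**Remark 4.1.** These results concern the intervals (2.4), not the RB or PB intervals, and we prove only first order agreement of the endpoints. We do not treat the polynomial moment conditions in parts (A) of the theorems of DCL. The exponent $c$ is small and has not been optimized, and $\mathbb E_*$ is treated as exact. We make no claim about performance at moderate sample sizes.

## 5. Failure of higher order refinement at leverage one half

Let $n$ be a multiple of four, and consider a one-way layout with $n/2$ cells of two observations each. Let $\theta_n$ be the average of the cell means. Then $\check\theta_n=\bar y$, $a_i=n^{-1/2}$, and every leverage equals $1/2$. The model is taken to be known.

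Let $\mathcal P_n$ be the class of distributions in which all cell means lie in $[-1,1]$ and each error is the sum of a standard normal variable and an independent centered variable bounded by $2$. This class satisfies (B.2)–(B.4) and Cramér's condition. Oracle equivalent CIs exist, because differences within cells estimate $\sigma_n$ consistently.

**Theorem 3.** *The following hold for all procedures, randomized or not.*

*(A) Let $\alpha\in(0,1)$. If $\bar\theta_n$ is oracle equivalent at level $\alpha$, uniformly over $\mathcal P_n$, then*
$$\liminf_{n\to\infty}\ n^{1/2}\sup_{\mathcal P_n}\big|\mathbb P(\theta_n\le\bar\theta_n)-\alpha\big|>0 .$$

*(B) Let $\alpha\in(0,1/4]$. If $\bar I_n$ is an oracle equivalent CI of level $1-\alpha$, uniformly over $\mathcal P_n$, then*
$$\liminf_{n\to\infty}\ n\sup_{\mathcal P_n}\big|\mathbb P(\theta_n\in\bar I_n)-(1-\alpha)\big|>0 .$$

Thus three observations per cell allow exponentially small coverage error. With two, no method improves on the orders $n^{-1/2}$ and $n^{-1}$ usually associated with the normal approximation. In particular, (B.1) cannot be weakened to the corresponding condition on deleting one observation. Adding a known constant to all responses does not change the problem, so a beta-min condition would not remove the obstruction.

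## 6. Proofs

### 6.1. Notation

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms. Positive constants $C,c_1$ depend only on $K,\kappa,\gamma,\alpha$ and may change from line to line. We take $n$ large, so that fixed powers of $n$ can be absorbed into exponentials of powers of $T$. Put
$$A=\operatorname{diag}(a_i),\qquad\bar a=n^{-\kappa}=T^{-20},\qquad m=\|My\|_\infty,\qquad x_0=a'\epsilon .$$
Note that $\|A^2v\|\le\bar a\|v\|_\infty$ for every vector $v$.

Let $\eta$ have independent centered coordinates that are bounded by $L$, or are standard normal with $L=1$. The inequalities of Hoeffding and of Hanson and Wright (cf. Rudelson and Vershynin (2013)) give, for $x\ge1$, any complex vector $b$ and any complex matrix $\Lambda$,
$$\mathbb P(|b'\eta|>xL\|b\|)\le Ce^{-c_1x^2},\qquad \mathbb P(|\eta'\Lambda\eta-\mathbb E\eta'\Lambda\eta|>xL^2\|\Lambda\|_F)\le Ce^{-c_1x}. \tag{6.1}$$
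Under (B.3), Theorem 3.1 of Kuchibhotla and Chakrabortty (2022) implies that, for real $b$ and $x>0$,
$$\mathbb P(|b'\epsilon|>x\|b\|)\le C\exp(-c_1x^\gamma). \tag{6.2}$$

### 6.2. Preliminary lemmas

The lemmas concern the method applied to the true model. The first is the exact identity.

**Lemma 1.** *If the errors are independent, centered and bounded, then $\mathbb EF_\alpha(x_0)=\alpha$.*

**Proof.** Fix $\omega$ and $g$. Since $M\mu=0$, we have $Z\mu=\mu$, and therefore $\operatorname{adj}(Z)\mu=(\det Z)\mu$. Substituting $x_0=a'y-a'\mu$ in (2.2) gives
$$e^{\iota tx_0}(x_0J_0+J_1)=e^{-\iota ta'\mu}\,\mathbb E_*[a'\operatorname{adj}(Z)\epsilon].$$
The response $y_j$ enters $Z$ only through row $j$. Column $j$ of $\operatorname{adj}(Z)$ consists of cofactors in which that row is deleted, so it is independent of $\epsilon_j$. Hence $\operatorname{adj}(Z)\epsilon$ has mean zero for each $g$. All integrands are polynomials in $(\epsilon,g)$, so Fubini's theorem and (2.3) finish the proof. $\square$

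**Lemma 2.** *Assume (B.1) and (B.2). Let $\|y\|_\infty\le T$ and $\|\omega\|\le T$.*

*(a) We have $|J_0|+|J_1|\le\exp(CT^4+C\bar a^2T^4m^2)$.*

*(b) If $m\le T^4$, then*
$$|J_0-e^{\iota u\hat\sigma^2}|+|J_1+\iota t\hat\sigma^2e^{\iota u\hat\sigma^2}|\le CT^{-4}.$$

**Proof.** *Step 1: norms.* By (B.1), $Q_{ii}\ge1/K$ and $1-N_{ij}\ge1/K$ for $i\ne j$. Hence $\|M\|\le K$. The matrix $N$ is symmetric and nonnegative, with unit diagonal and row sums at most $K^2$.

Since $S=(A^2M+M'A^2)/2$,
$$\|S\|_{\rm tr}\le C,\qquad\|S\|\le C\bar a^2,\qquad\|Sy\|\le C\bar a(T+m).$$
By (2.1), every entry of $E=B-2\iota uS$, including the diagonal ones, satisfies $|E_{ij}|\le CT^2N_{ij}(a_i^2+a_j^2)$. So each absolute row sum of the symmetric matrix $E$ is at most $CT^2\bar a^2$, and their total is at most $CT^2$. It follows that $\|E\|_{\rm tr}\le CT^2$, $\|E\|\le CT^2\bar a^2$ and $\|Ey\|\le CT^3\bar a$. Therefore
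$$\|\Gamma\|_F^2=\|B\|_{\rm tr}\le CT^2,\qquad\|\Gamma\|\le CT\bar a,\qquad\|By\|\le C\bar a(T^3+Tm). \tag{6.3}$$

*Step 2: a Gaussian shift.* Let $V_{ij}=y_iN_{ij}y_j$, so that $\|V\|\le CT^2$. Put
$$\xi=\mathbb E_*[G^{*\prime}VG^*]=\operatorname{tr}(VB)-t^2a'Va .$$
Then $|\xi|\le CT^4$. Comparing coefficients of $y_iy_j$ and using (2.1), we find
$$\tfrac12y'By+(\iota u-t^2/2)\sum_ia_i^2y_i^2=\iota u\hat\sigma^2+\xi/2. \tag{6.4}$$

If $f$ is a polynomial times the exponential of a linear form, then
$$\mathbb E_*[e^{b'g}f(g)]=e^{b'b/2}\,\mathbb E_*f(g+b),\qquad b\in\mathbb C^n .$$
Indeed, this holds for real $b$, and both sides are entire in $b$. Let $P(W)$ be $\det Z$ or an entry of $\operatorname{adj}(Z)$. Apply the formula to $f=e^{-\operatorname{tr}W}P(W)$ with $b=\Gamma'y$. The shift replaces $G^*$ by $G^*+By$. Together with (6.4), this yields
$$e^{-\iota ta'y}\,\mathbb E_*P(W)=e^{\iota u\hat\sigma^2}\,\mathbb E_*\big[e^{\xi/2-\operatorname{tr}\tilde W}P(\tilde W)\big], \tag{6.5}$$
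where $\tilde W=\operatorname{diag}(\tilde w_i)=W_1+W_2$ and
$$W_1=\operatorname{diag}(G_i^*y_i),\qquad W_2=\operatorname{diag}\big(y_i(By)_i+(\iota u-t^2/2)a_i^2y_i^2\big).$$
By (6.3), $\|W_2\|_F\le C\bar a(T^4+T^2m)$.

*Step 3: a global bound.* Since $M_{ii}=1$, row $i$ of $\tilde Z=I+\tilde WM$ has squared norm at most
$$1+2\operatorname{Re}\tilde w_i+K^2|\tilde w_i|^2\le\exp(2\operatorname{Re}\tilde w_i+K^2|\tilde w_i|^2).$$
Hadamard's inequality gives
$$|e^{-\operatorname{tr}\tilde W}P(\tilde W)|\le C\exp(C\|\tilde W\|_F^2).$$
For a cofactor, the omitted row $j$ costs a factor at most $e^{|\tilde w_j|}\le e^{1+|\tilde w_j|^2}$, which is included in this bound. Moreover,
$$\|\tilde W\|_F^2\le C(T^4+T^2\|\Gamma g\|^2+\bar a^2T^4m^2).$$
For $0\le v\le(4\|\Gamma\|^2)^{-1}$ we have $\mathbb E_*e^{v\|\Gamma g\|^2}\le e^{2v\|\Gamma\|_F^2}$. Since $T^2\|\Gamma\|^2\to0$, we obtain
$$\mathbb E_*\big|e^{\xi/2-\operatorname{tr}\tilde W}P(\tilde W)\big|^2\le\exp(CT^4+C\bar a^2T^4m^2). \tag{6.6}$$
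Part (a) follows from (6.5) and (6.6).

*Step 4: expansion.* Let $m\le T^4$. Apply (6.1) to $g$, with $x=T^3$ for linear forms and $x=T^6$ for quadratic forms. By (6.3), the following bounds hold outside an event of probability at most $\exp(-c_1T^6)$:
$$\|\Gamma g\|_\infty\le CT^4\bar a,\qquad\|\Gamma g\|\le CT,$$
$$\Big|\sum_ia_iy_i(My)_i(\Gamma g)_i\Big|\le CT^9\bar a,\qquad|G^{*\prime}VG^*-\xi|\le CT^{10}\bar a .$$
For the last bound we used $\|t\Gamma'Va\|+\|\Gamma'V\Gamma\|_F\le CT^4\bar a$. By (6.6) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $\exp(-c_1T^6)$ to $J_0$ and $J_1$ in the representation (6.5).

Outside that event, $\|\tilde W\|\le CT^6\bar a$, $\|\tilde W\|_F\le CT^2$ and $\|W_2\|_F\le CT^6\bar a$. We expand $\log\det\tilde Z$ in traces of powers of $\tilde WM$. The first trace equals $\operatorname{tr}\tilde W$. The second is
$$\operatorname{tr}(W_1M)^2+O(T^8\bar a)=G^{*\prime}VG^*+O(T^8\bar a)=\xi+O(T^{10}\bar a).$$
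The remaining terms sum to $O(\|\tilde W\|\|\tilde W\|_F^2)=O(T^{10}\bar a)$. Thus
$$e^{\xi/2-\operatorname{tr}\tilde W}\det\tilde Z=1+O(T^{10}\bar a). \tag{6.7}$$

Next,
$$a'(\tilde Z^{-1}-I)y=-a'W_1My-a'W_2My+a'\tilde WM\tilde Z^{-1}\tilde WMy .$$
The first term is $-\iota t\hat\sigma^2+O(T^9\bar a)$. The second is at most $\|W_2\|_Fm\le CT^{10}\bar a$ in modulus. The third is at most $C\|\tilde W\|\|\tilde W\|_Fm\le CT^{12}\bar a$. Finally, $|t\hat\sigma^2|\le T^6$. Multiplying by (6.7) and using (6.5) gives (b), with error $O(T^{16}\bar a)=O(T^{-4})$. $\square$

**Lemma 3.** *Assume (B.1) and (B.2). Suppose that $\|y\|_\infty\le T$, $m\le T^4$ and $1/C\le\hat\sigma^2\le C$. Then*
$$\sup_{|x|\le R}\Big\{|F_\alpha(x)-f_\alpha(x/\hat\sigma)|+|F_\alpha'(x)-\hat\sigma^{-1}f_\alpha'(x/\hat\sigma)|\Big\}=O(R^{-6}). \tag{6.8}$$
*Consequently, on $[-R,R]$ the function $F_\alpha$ is strictly increasing with values in $(0,1)$, and $F_{\alpha/2}<F_{1-\alpha/2}$.*

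**Proof.** Differentiate $\mathbb Ef_\alpha(vx+\sqrt{1-v^2}\,\zeta)$ in $v$, use Gaussian integration by parts, and integrate over $v\in(0,1)$. This gives Stein's equation $xk_\alpha(x)-k_\alpha'(x)=f_\alpha(x)-\alpha$. Hence, for $|x|\le R$ and $1/\log n\le s\le\log n$,
$$\int\hat\psi_\alpha(\omega)(x-\iota ts)e^{\iota(tx+us)}d\omega=x\psi_\alpha-s\,\partial_x\psi_\alpha=f_\alpha(x/\sqrt s)-\alpha. \tag{6.9}$$

We have $|k_\alpha^{(j)}|\le CR^{j+1}$ for $j\le5$. On the support of $\psi_\alpha$, $|x|\le2R$ and $(\log n)^{-2}\le s\le(\log n)^2$. So the partial derivatives of $\psi_\alpha$ of order at most five are bounded by $R^{11}(\log n)^C$, and the support has area at most $4R(\log n)^2$. It follows that
$$|\hat\psi_\alpha(\omega)|\le R^{13}(1+\|\omega\|)^{-5}. \tag{6.10}$$

Replace $J_0$ and $J_1$ in (2.3) by the approximations of Lemma 2(b). This changes $F_\alpha$ and $F_\alpha'$ by $O(R^{14}T^{-4})$ on $[-R,R]$. Extending the resulting integral to $\mathbb R^2$ changes them by $O(R^{14}/T)=O(R^{-6})$. Now (6.9), with $s=\hat\sigma^2$, gives (6.8).

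By Fourier inversion, the distribution functions of $\zeta+Y/R$ and $\zeta$ differ by at most
$$\frac1{2\pi}\int e^{-t^2/2}\,\frac{1-e^{-|t|/R}}{|t|}\,dt\le\frac1R .$$
Therefore
$$z_{n,\alpha}=\Phi^{-1}(\alpha)+O(1/R). \tag{6.11}$$
At the points $x/\hat\sigma$ with $|x|\le R$, each of $f_\alpha$, $1-f_\alpha$, $f_\alpha'$ and $f_{1-\alpha/2}-f_{\alpha/2}$ is thus at least $c_1R^{-3}$. The remaining assertions follow from (6.8). $\square$

### 6.3. Proofs of the main results

**Proof of Theorem 1.** The feasible bounds equal those for the true model except on an event of probability $\pi_n$. It is therefore enough to treat the true model. The argument below is uniform over all $\mu$ in the column space of $X$ with $\|\mu\|_\infty\le T/2$.

*Reduction to bounded errors.* Put $L=T/2$ and $b_i=\mathbb E[\epsilon_i1\{|\epsilon_i|\le L\}]$. Independently for each $i$, let $\epsilon_i^\circ=-L\operatorname{sgn}(b_i)$ with probability $|b_i|/(L+|b_i|)$, and let $\epsilon_i^\circ=\epsilon_i1\{|\epsilon_i|\le L\}$ otherwise. These variables are independent, centered and bounded by $L$. By (B.3),
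$$\mathbb P(\epsilon^\circ\ne\epsilon)+\max_i|\mathbb E\epsilon_i^{\circ2}-\mathbb E\epsilon_i^2|\le\exp(-c_1T^\gamma).$$
At this cost we may assume that $|\epsilon_i|\le T/2$, $\mathbb E\epsilon_i^2\le C$ and $\sigma_n^2\ge1/(2K)$. Then $\|y\|_\infty\le T$.

*A good event.* Since $My=M\epsilon$, (6.1) gives
$$\mathbb P(m>x)\le Cn\exp(-c_1x^2/T^2). \tag{6.12}$$
Further, $\hat\sigma^2=\mu'A^2M\epsilon+\epsilon'A^2M\epsilon$ has mean $\sigma_n^2$, and
$$\|M'A^2\mu\|\le CT\bar a,\qquad\|A^2M\|_F\le C\bar a .$$
By (6.1) and (6.12), the event
$$\mathcal E=\{m\le T^4,\ |\hat\sigma^2-\sigma_n^2|\le1/T\}$$
satisfies $\mathbb P(\mathcal E^c)\le\exp(-c_1T^6)$. Bernstein's inequality gives $\mathbb P(|x_0|\ge R)\le2\exp(-c_1R^2)$, because $\bar aTR\le1$. Let $\mathcal E_0=\mathcal E\cap\{|x_0|<R\}$.

*Coverage.* The event $\{\theta_n\le\hat\theta_{n,\alpha}\}$ is $\{q_\alpha\le x_0\}$. On $\mathcal E_0$, Lemma 3 shows that it coincides with $\{U\le F_\alpha(x_0)\}$ and has conditional probability $F_\alpha(x_0)$. Lemma 1 therefore gives
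$$|\mathbb P(\theta_n\le\hat\theta_{n,\alpha})-\alpha|\le\mathbb E\big[(1+|F_\alpha(x_0)|)\,1_{\mathcal E_0^c}\big]. \tag{6.13}$$

We bound the right side in two parts, using $|x_0|\le\sqrt n\,T$. On $\mathcal E$, Lemma 2(b) and (6.10) give $|F_\alpha(x_0)|\le n^C$. So $\mathcal E\setminus\mathcal E_0$ contributes at most $\exp(-c_1R^2)$.

For $\mathcal E^c$, note that $\bar a^2T^6\to0$. Lemma 2(a) and (6.12) then give $\mathbb EF_\alpha(x_0)^2\le\exp(CT^4)$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $\exp(CT^4-c_1T^6)$. This proves the one-sided bound for every $c<\min\{\kappa/400,\kappa\gamma/20\}$.

By Lemma 3, the conditional coverage of $I_{n,1-\alpha}$ on $\mathcal E_0$ is $F_{1-\alpha/2}(x_0)-F_{\alpha/2}(x_0)$. This variable has mean $1-\alpha$ by Lemma 1, and the same estimates prove the two-sided bound.

*Endpoints.* Fix $b>0$ and put $x_\pm=\hat\sigma(-z_{n,\alpha}\pm b/R)$. On $\mathcal E$, (6.8) gives
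$$F_\alpha(x_\pm)=\tfrac12\pm\pi^{-1}\arctan b+O(R^{-6}).$$
So $q_\alpha\in[x_-,x_+]$ with probability at least $2\pi^{-1}\arctan b-o(1)$. Since $b$ is arbitrary, (6.11) yields $q_\alpha=-\sigma_n\Phi^{-1}(\alpha)+O_p(1/R)$. This is the last assertion. $\square$

**Proof of Theorem 2.** Again it suffices to treat the true model.

(A) Let $v_i=(X'X)^{-1/2}x_i^{(1)}$, where $x_i^{(1)\prime}$ is row $i$ of $X$. Then $\sum_iv_iv_i'=I$ and $\|v_i\|^2\le\rho^2$. Retain each index independently with probability $\rho$. By the matrix Chernoff inequality (cf. Tropp (2012), Theorem 1.1), the retained sum of the $v_iv_i'$ has all its eigenvalues in $[\rho/2,2\rho]$, except with probability at most $2p_0e^{-1/(8\rho)}$. More than $n/2$ indices are retained with probability at most $2\rho$. Hence a set satisfying (4.1) exists.

Since $|I_2|\rho^2\le2\rho$, we have $X_{I_3}'X_{I_3}\succeq(1-4\rho)X'X$. Also $|I_3|\ge n/3$. The leverages of $X_{I_3}$ are at most $2n^{-\nu}$, so this design satisfies (B.1) with $K=2$ and (B.2) with $\kappa=\nu/3$.

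Let $\ell_3$ be its least squares weight vector, extended by zeros. Then $X'(\ell_3-\ell)=0$, and so
$$\|\ell_3-\ell\|^2=\|\ell_3\|^2-\|\ell\|^2\le5\rho\|\ell\|^2 .$$
Thus (B.3) holds on $I_3$ with a larger $K$. Moreover, $\ell_3'y=\check\theta_n+O_p(\rho^{1/2}s_n)$, and the standard deviation of $\ell_3'y$ is $s_n\{1+O(\rho^{1/2})\}$.

Each coordinate of $X\tilde\beta-\mu$ is a linear form in $\epsilon_{I_1}$ whose coefficient vector has squared norm at most $2h_n/\rho\le1$. By (6.2), the conditional means of the centered responses satisfy (B.4), except with probability at most $\exp(-n^c)$. Apply Theorem 1 conditionally on $y_{I_1}$ and decrease $c$ if necessary.

(B) The fractional part $\tilde U$ is independent of $y_{I_1\cup I_3}$. For every integer $j\ge1$, it satisfies $|\mathbb Ee^{2\pi\iota j\tilde U}|\le Ce^{-c_1|I_2|}$. The Erdős–Turán inequality states that, for every integer $r\ge1$,
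$$\sup_{0\le x\le1}|\mathbb P(\tilde U\le x)-x|\le C\Big(\frac1r+\sum_{j=1}^r\frac{|\mathbb Ee^{2\pi\iota j\tilde U}|}j\Big).$$
With $r=\lceil e^{|I_2|}\rceil$, the right side is at most $C\exp(-c_1n^{\nu/2})$.

Given $y_{I_1\cup I_3}$, each confidence bound is monotone in $U$. Each coverage event, and each event that a bound lies in a given interval, therefore corresponds to an interval of values of $U$. Replacing $U$ by $\tilde U$ changes its probability by an exponentially small amount. $\square$

**Proof of Proposition 1.** Consider the vector that vanishes off $\mathcal A_n$ and on $\mathcal A_n$ equals
$$\beta_{\mathcal A_n}+(X'X)^{-1}X'\epsilon-\frac{\lambda_n}{2n}C_{11}^{-1}\mathbf s .$$
Suppose that
$$\|n(X'X)^{-1}X'\epsilon\|_\infty<\frac{\lambda_n}{2K},\qquad\max_{j\notin\mathcal A_n}|X_{(j)}'Q\epsilon|<\frac{\lambda_n}{2K}.$$
By (B.5)(iii), this vector has signs $\mathbf s$. By (B.5)(ii), it satisfies the KKT conditions, with strict inequality off $\mathcal A_n$. It is then the unique LASSO solution. Each of the $p$ linear forms above has a coefficient vector of norm at most $\sqrt{Kn}$. Apply (6.2) and a union bound. $\square$

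**Proof of Corollary 1.** The labels (A.·) and the constants $r,K_r,\delta_1$ are those of DCL. Replace $\gamma$ by $\min\{\gamma,2\}$.

By (A.2), all entries of $x_i^{(1)}$ and $C_{11}^{-1}x_i^{(1)}$ are $O(n^{1/(2r)})$. By (A.7), $p_0=o(n^{1/2})$. Since $r\ge9$,
$$h_n=O(p_0n^{1/r-1})=o(n^{-1/4}).$$
Condition (A.3), in the version used in each theorem, bounds $\sigma_n^2$ away from zero. Condition (A.5) gives the Cramér bound of Theorem 2(B).

Conditions (B.5)(i) and (ii) follow from (A.2) and (A.1). Condition (B.5)(iii) follows from (A.4), because $\|C_{11}^{-1}\mathbf s\|_\infty\le K_rp_0$ and $\delta_1<1$. Finally, $\log p\le n^{\gamma\delta}$ for large $n$. So Proposition 1 gives $\pi_n\le C\exp(-n^{\gamma\delta})$ when $C_1$ is large. Now apply Theorem 2 with $\nu=1/4$. $\square$

**Proof of Theorem 3.** Write $n=4L$, $\eta=L^{-1/2}$ and $b_k=k/4$ for $k=-2,\dots,2$. Let $e_n$ be the worst coverage error over $\mathcal P_n$.

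*A family of mixtures.* Fix $\Delta\in\mathbb R$ and a probability vector $\tau=(\tau_k)$ with positive entries. Draw the means $m_1,\dots,m_L$ of the first $L$ cells independently, with $\mathbb P(m_j=b_k)=\tau_k$. Given the means, all responses are independent. A response in cell $j\le L$ is a $\pm1$ variable with mean $m_j$ plus an independent standard normal variable. In the other $L$ cells, the responses are normal with variance one and common mean
$$\eta\Delta-L^{-1}\sum_{j\le L}m_j .$$
Then $\theta_n=\Delta/\sqrt n$. For fixed $\Delta$ and large $n$, the conditional distribution of the data belongs to $\mathcal P_n$.

Let $\Pi(\Delta,\tau)$ be the probability of $\{0\le\bar\theta_n\}$ in case (A), and of $\{0\notin\bar I_n\}$ in case (B). It has three properties.

First, $|\Pi(0,\tau)-\alpha|\le e_n$.

Second, $\Delta$ shifts a standard Gaussian vector by a vector of length $\sqrt2|\Delta|$. Hence each derivative of $\Pi$ in $\Delta$ is bounded uniformly in $(n,\Delta,\tau)$.

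Third, oracle equivalence, the law of large numbers and Lyapunov's theorem give
$$\Pi(\Delta,\tau)\to\Psi(\Delta/\sigma),\qquad\sigma^2=\frac{3-m_\tau}2,\qquad m_\tau=\sum_k\tau_kb_k^2. \tag{6.14}$$
In case (A), $\Psi(x)=\Phi(x+z)$ with $z=\Phi^{-1}(\alpha)$. In case (B), $\Psi(x)=\Phi(x-z)+\Phi(-x-z)$ with $z=\Phi^{-1}(1-\alpha/2)>1$. By the second property, all derivatives in $\Delta$ converge as well.

*An exact identity.* Let $\Pi_k$ be the conditional probability of the same event given $m_j=b_k$, averaged over $j\le L$. Let $\partial_k$ denote differentiation in $\tau$ along the vector from $\tau$ to the $k$th vertex of the simplex. The product rule gives
$$\Pi_k=\Pi+\eta^2\partial_k\Pi .$$

Condition on $m_j=b_k$ and replace $\Delta$ by $\Delta+\eta b_k$. The joint law of all cells other than $j$ then does not depend on $k$. The law of each response in cell $j$ is affine in $b_k$, so the law of that cell is quadratic in $b_k$. Therefore
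$$\sum_kv_k\Pi_k(\Delta+\eta b_k,\tau)=0\quad\text{whenever}\quad\sum_kv_kb_k^r=0\ \text{ for }r=0,1,2. \tag{6.15}$$

Fix a smooth probability density $\varrho$ with compact support in the interior of the simplex. Put
$$H(\Delta)=\int\Pi\,\varrho\,d\tau,\qquad H_k(\Delta)=\int(\partial_k\Pi)\,\varrho\,d\tau .$$
Integration by parts gives $H_k=\int\Pi\,\varrho_k\,d\tau$ for fixed smooth functions $\varrho_k$ with integral zero. Hence $|H_k(0)|\le Ce_n$, and each derivative of $H$ and $H_k$ is uniformly bounded. By (6.14), for $r\ge1$,
$$H^{(r)}(0)\to\Psi^{(r)}(0)\int\sigma^{-r}\varrho\,d\tau,\qquad H_k^{(r)}(0)\to\frac r4\,\Psi^{(r)}(0)\int\frac{b_k^2-m_\tau}{\sigma^{r+2}}\,\varrho\,d\tau. \tag{6.16}$$
Integrating (6.15) against $\varrho$ gives, for all $\Delta$,
$$\sum_kv_k\{H(\Delta+\eta b_k)+\eta^2H_k(\Delta+\eta b_k)\}=0. \tag{6.17}$$

*Part (A).* Choose $v$ as in (6.15) with $\sum_kv_kb_k^3=1$. A Taylor expansion of (6.17) at $\Delta=0$ gives
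$$-\eta^{-1}\sum_kv_kH_k(0)=\tfrac16H'''(0)+\sum_kv_kb_kH_k'(0)+O(\eta).$$
Let $\phi$ be the standard normal density. By (6.16), the right side converges to
$$\Big\{\frac{\Psi'''(0)}6+\frac{\Psi'(0)}4\Big\}\int\sigma^{-3}\varrho\,d\tau=\frac{(2z^2+1)\phi(z)}{12}\int\sigma^{-3}\varrho\,d\tau>0 .$$
The left side is $O(\sqrt n\,e_n)$. This proves (A).

*Part (B).* Choose $v$ with $\sum_kv_kb_k^r=0$ for $r=0,\dots,3$ and $\sum_kv_kb_k^4=1$. With all functions evaluated at zero, (6.17) gives
$$\tfrac1{24}H^{(4)}+\eta^{-2}\sum_kv_kH_k+\eta^{-1}\sum_kv_kb_kH_k'+\tfrac12\sum_kv_kb_k^2H_k''=O(\eta).$$
The weights $v_kb_k$ also satisfy the condition in (6.15). Using them in (6.17) and differentiating in $\Delta$ gives
$$\tfrac16H^{(4)}+\eta^{-1}\sum_kv_kb_kH_k'+\sum_kv_kb_k^2H_k''=O(\eta).$$
Subtract the two relations and apply (6.16). We obtain
$$\eta^{-2}\sum_kv_kH_k(0)\to\Big\{\frac{\Psi^{(4)}(0)}8+\frac{\Psi''(0)}4\Big\}\int\sigma^{-4}\varrho\,d\tau=\frac{z(z^2-1)\phi(z)}4\int\sigma^{-4}\varrho\,d\tau>0 .$$
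The left side is $O(ne_n)$. This proves (B). $\square$
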